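\documentclass[reqno,12pt]{amsart}
\usepackage{amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}[section]
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\bR}{\mathbb R}
\newcommand{\bZ}{\mathbb Z}
\newcommand{\sA}{\mathsf A}
\newcommand{\sB}{\mathsf B}
\newcommand{\sC}{\mathsf C}
\newcommand{\cE}{\mathcal E}
\newcommand{\cP}{\mathcal P}
\newcommand{\sign}{\operatorname{sign}}

\begin{document}
\title[Semiconvexity off the mesh]{Semiconvexity off the mesh of solutions to difference Bellman equations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We consider elliptic difference Bellman equations in the whole space, on a finite symmetric stencil in $\bZ^d$ containing the coordinate vectors, with $C^{1,1}$ data depending on the space variable and a parameter. For uniformly nondegenerate equations the solutions are semiconvex in all variables, uniformly in the mesh size $h$, if $d\le2$. If $d\ge3$, the semiconvexity constant in the parameter can grow like a power of $1/h$ along a sequence of meshes, even for fixed $C^\infty$ data. Semiconvexity in the space variable holds for every $d$ once the second-order differences along the mesh are bounded. We also extend Bernstein's $W^2_2$ inequality to all such planar stencils, and show that for $d\ge3$ a perturbation of size $h^\theta$ of the coefficients of a uniformly nondegenerate linear difference equation can change its solution by order one.
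\end{abstract}

\maketitle

\section{Introduction}

In this article we find out when solutions of finite-difference approximations of Bellman equations are semiconvex on scales smaller than the mesh size. A difference equation with mesh size $h$ can be solved on every translate of the mesh and for every value of a parameter $y$ entering its data. Its solution $u_h(x,y)$ is therefore a function of continuous variables. The solution of the differential equation is semiconvex in $(x,y)$ if the data of the underlying control problem are smooth and the discount is large (see \cite{Kr80}). Is the same true of $u_h$, with a constant independent of $h$?

There are two reasons to ask. First, the method of shaking the coefficients compares solutions on different translates of the mesh, and for this purpose Lipschitz estimates in arbitrary directions were proved in \cite{Kr05} and \cite{Kr07}. Second, if uniformly semiconvex functions converge, then their gradients converge wherever the limit is differentiable. Semiconvexity thus justifies computing sensitivities by differentiating the scheme.

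Second-order differences were estimated by Dong and Krylov \cite{DK} for constant coefficients. Krylov \cite[Theorem 2.14]{Kr07} allowed variable lower-order terms and obtained a lower bound for second-order differences in any direction and with any step $\eta\le h$. That theorem requires the diffusion coefficients to be independent of $(x,y)$. For variable diffusion coefficients, \cite[Theorem 2.12]{Kr07} estimates only differences along the mesh with step $h$, and \cite[Remark 6.3]{Kr07} explains that the proof needs all steps to be comparable. The later interior estimates of \cite{Kr13}, used in \cite{Kr12}, also concern differences along the mesh. For discrete semiconcavity in the first-order case see the account in \cite[Remark 6]{In}. We know of no earlier one-sided estimate with $\eta\ll h$ for variable diffusion coefficients, nor of a counterexample.

We show that the restriction in \cite{Kr07} reflects a real obstruction, which depends on the dimension $d$ of the mesh. We deal with elliptic equations in the whole space with $C^{1,1}$ data, on any finite symmetric stencil in $\bZ^d$ containing the coordinate vectors. For uniformly nondegenerate equations, semiconvexity in $(x,y)$ holds uniformly in $h$ if $d\le2$. For $d\ge3$ it fails on every such stencil, at a polynomial rate, for an equation with $C^\infty$ data. The failure is confined to directions transversal to the mesh: for any $d$, and without nondegeneracy, a bound on the second-order differences along the mesh implies semiconvexity in $x$ on all scales.

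The dimension enters for the following reason. On a mesh, an optimal control can stay the same while the parameter moves over a short interval. On that interval $u_h$ solves a linear equation whose coefficients need have no regularity in $x$, however smooth the data are. We are thus led to two results on linear difference operators with arbitrary uniformly nondegenerate bounded coefficients.

The first is a discrete form of Bernstein's inequality
$$
\|D^2v\|_{L_2}\le N\|a^{ij}D_{ij}v\|_{L_2}
$$
in the plane (see \cite{Ta} and \cite[Chapter 12]{GT} for the continuous theory). For the five-point stencil the classical proof carries over by summation by parts. For wider stencils it does not, because the equation no longer controls the sign of the discrete Hessian determinant. We recover the sign on average at a large fixed scale, using the Harnack inequality of Kuo and Trudinger \cite{KT} and Lawler \cite{La}.

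The second is that for $d\ge3$ the solution is unstable under uniformly small changes of the coefficients. Its ancestors are the nonuniqueness examples of Nadirashvili \cite{Na} and Safonov \cite{Sa}. The closest recent work is that of Le, Sun, and Tran \cite{LST}, who showed that in three dimensions there is no interior $W^1_1$ estimate depending only on ellipticity. Our construction uses the standard device of iterated lamination of Hessians (see, for instance, \cite{CFM}). The additional difficulty is that the Hessian has to be large with respect to the invariant measure of the operator, rather than Lebesgue measure, and this measure depends on all the finer scales of the construction.

\section{Setting and main results}

Let $d_1\ge d\ge1$ be integers and let $\Lambda$ be a list of vectors $\ell_k\in\bZ^d$, $k=\pm1,\dots,\pm d_1$, such that
$$
\ell_{-k}=-\ell_k,\qquad \ell_i=e_i\quad\text{for}\quad i=1,\dots,d.
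$$
Repetitions and zero vectors are allowed. Points of $\bR^{d+1}$ are written as $z=(x,y)$, where $x\in\bR^d$ and $y\in\bR$ is the parameter. We identify $\bR^d$ with $\{y=0\}$. Since semiconvexity is tested along lines, nothing is lost by having only one parameter. Following \cite{Kr07}, for $\eta>0$ and $l\in\bR^{d+1}$ we write
$$
\delta_{\eta,l}v(z)=\frac{v(z+\eta l)-v(z)}{\eta},\qquad
\Delta_{\eta,l}v(z)=\frac{v(z+\eta l)-2v(z)+v(z-\eta l)}{\eta^2},
$$
and we abbreviate $\delta_k=\delta_{h,\ell_k}$, $\Delta_k=\Delta_{h,\ell_k}$. An index shared by a coefficient and a difference operator is summed over its range.

Fix $h_0,\kappa\in(0,1]$, $K\ge1$, and a compact metric space $A$. Let $a^\alpha_k$, $b^\alpha_k$, $c^\alpha$, $f^\alpha$ be real functions of $(\alpha,z)\in A\times\bR^{d+1}$.

\begin{assumption}\label{as}
(i) These functions are continuous in $\alpha$ and differentiable in $z$. They and their gradients are bounded by $K$, and the gradients are Lipschitz in $z$ with constant $K$.

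(ii) We have $a^\alpha_{-k}=a^\alpha_k\ge h_0(b^\alpha_k)^-$ and $c^\alpha\ge\kappa$.
\end{assumption}

For $h\in(0,h_0]$ consider in $\bR^{d+1}$ the equation
\begin{equation}\label{bell}
\max_{\alpha\in A}\,[L^\alpha_hu+f^\alpha]=0,\qquad
L^\alpha_h=a^\alpha_k\Delta_k+b^\alpha_k\delta_k-c^\alpha .
\end{equation}
For small $\tau>0$ the map $v\mapsto v+\tau\max_\alpha[L^\alpha_hv+f^\alpha]$ is a monotone contraction in the sup norm (see \eqref{mono} below), and it preserves continuity. Hence \eqref{bell} has a unique bounded solution $u_h$, which is continuous and satisfies $|u_h|\le K/\kappa$. Uniqueness also holds on each \emph{mesh} $z_0+h\bZ^d$ separately.

\begin{theorem}\label{thm:low}
Let $d\le2$, let Assumption \ref{as} hold, and let $a^\alpha_k\ge\kappa$ for all $\alpha,k$. Then there is $N=N(\Lambda,\kappa,K)$ such that
$$
\Delta_{\eta,l}u_h\ge-N\quad\text{in}\quad\bR^{d+1}
$$
for all $h\in(0,h_0]$, $\eta>0$, and unit $l\in\bR^{d+1}$.
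\end{theorem}

Here $c^\alpha$ need not be large, and the structural condition on the stencil from \cite[Assumption 2.9]{Kr07} is not used. The proof is in Section \ref{sec:low}. In higher dimensions neither a large $c^\alpha$ nor a special stencil helps.

\begin{theorem}\label{thm:high}
Let $d\ge3$. There are $\kappa,\theta>0$, depending only on $\Lambda$, such that for every $\lambda\ge1$ there is an equation \eqref{bell}, satisfying Assumption \ref{as} with $h_0=1$ and some $K$, with the following properties.

(i) We have $b^\alpha_k=0$, $c^\alpha=\lambda$, and $\kappa\le a^\alpha_k\le2$. The $a^\alpha_k$ are independent of $x$ and $\lambda$. The functions $a^\alpha_k$ and $f^\alpha$ are infinitely differentiable in $z$, each derivative being bounded uniformly in $\alpha$.

(ii) There are $h_n\to0$ and a bounded sequence $z_n$ such that
$$
\lim_{\eta\downarrow0}\Delta_{\eta,e_{d+1}}u_{h_n}(z_n)\le-h_n^{-\theta}.
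$$
\end{theorem}

This theorem is proved in Section \ref{sec:high}. The next one, proved in Section \ref{sec:span}, holds for any $d$ and allows the equation to degenerate. Its hypothesis is the kind of bound that is the subject of \cite[Theorem 2.12]{Kr07} and \cite{Kr13}.

\begin{theorem}\label{thm:span}
Let Assumption \ref{as} hold, let $h\in(0,h_0]$, and suppose that $|\delta_i\delta_ju_h|\le M$ in $\bR^{d+1}$ for $i,j=\pm1,\dots,\pm d_1$. Then there is $N=N(\Lambda,\kappa,K,M)$ such that for all $\eta>0$
\begin{align}
\Delta_{\eta,l}u_h&\ge-N&&\text{for unit }l\in\bR^d,\label{span1}\\
\Delta_{\eta,l}u_h&\ge-N/h&&\text{for unit }l\in\bR^{d+1}.\label{span2}
\end{align}
\end{theorem}

We now state the results on linear equations. In them the coefficients are functions on $h\bZ^d$, even in $k$, on which no regularity is imposed.

\begin{theorem}\label{thm:bern}
Let $d=2$, $h>0$, and $\kappa\le a_k\le K$. Then there is $N=N(\Lambda,\kappa,K)$ such that, for every finitely supported $v$ on $h\bZ^2$ and all $i,j$,
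$$
\sum_{x\in h\bZ^2}|\delta_i\delta_jv(x)|^2\le N\sum_{x\in h\bZ^2}|a_k(x)\Delta_kv(x)|^2 .
$$
\end{theorem}

We prove this in Section \ref{sec:bern}. For the last result take $\lambda\ge1$, $h\in(0,1]$, and $|f|\le1$, and let $u,\hat u$ be the bounded solutions on $h\bZ^d$ of
\begin{equation}\label{lin}
a_k\Delta_ku-\lambda u+f=0,\qquad \hat a_k\Delta_k\hat u-\lambda\hat u+f=0 .
\end{equation}

\begin{theorem}\label{thm:stab}
(i) If $d\le2$ and $\kappa\le a_k,\hat a_k\le K$, then
$$
\sup|\hat u-u|\le N(\Lambda,\kappa,K,\lambda)\,\sup_{k,x}|\hat a_k-a_k| .
$$

(ii) Let $d\ge3$. There are $\kappa,\theta>0$ depending only on $\Lambda$, and $\gamma=\gamma(\Lambda,\lambda)>0$, with the following property. For all sufficiently small $h$ with integer $1/h$ one can find $\bZ^d$-periodic $a_k,\hat a_k,f$ such that
$$
\kappa\le a_k,\hat a_k\le1,\qquad|f|\le1,\qquad|\hat a_k-a_k|\le h^\theta,\qquad\max(\hat u-u)\ge\gamma .
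$$
\end{theorem}

The two assertions are proved in Sections \ref{sec:low} and \ref{sec:lam}, respectively.

\section{Some technical tools}

Let $X$ be a mesh and $h\le1$. Call an operator $L=a_k\Delta_k+b_k\delta_k-c$ on $X$ \emph{admissible} if its coefficients are bounded by $K$, $a_k=a_{-k}\ge hb_k^-$, and $c\ge\kappa$. For each $k$
\begin{equation}\label{ids}
h\Delta_k=\delta_k+\delta_{-k},\qquad\Delta_k=-\delta_k\delta_{-k},
\end{equation}
and therefore
\begin{equation}\label{mono}
L+c=h^{-1}(2a_k+hb_k)\delta_k,\qquad 2a_k+hb_k\ge a_k\ge0 .
\end{equation}
Thus $G=(-L)^{-1}$ exists on bounded functions, preserves positivity, and satisfies $G1\le1/\kappa$. In particular, $(Gg)^2\le\kappa^{-1}G(g^2)$. We set
$$
[v]=|v|+\sum_k|\delta_kv|+\sum_k|\Delta_kv| .
$$

\begin{lemma}\label{lem:tools}
Let $v$ be a bounded function on $X$.

(i) If $L$ is admissible, then $G\big(a_k(\delta_kv)^2\big)\le-2G(vLv)$.

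(ii) For any shift-invariant norm, any $\varepsilon>0$, and each $k$,
$$
\|\delta_kv\|\le\varepsilon\|\delta_k\delta_kv\|+4\varepsilon^{-1}\|v\| .
$$
\end{lemma}

\begin{proof}
To get (i), apply $G$ to the identity
$$
L(v^2)=2vLv+cv^2+(2a_k+hb_k)(\delta_kv)^2 .
$$
Assertion (ii) is obvious if $h>\varepsilon$. Otherwise take an integer $n$ with $\varepsilon/2\le nh\le\varepsilon$ and use
\[
\delta_kv=\delta_{nh,\ell_k}v-\frac hn\sum_{0\le t<s<n}\delta_k\delta_kv(\cdot+th\ell_k).\qedhere
\]
\end{proof}

Next we freeze the control. Let Assumption \ref{as} hold and write $u=u_h$. Fix a mesh $X$, and for each $z\in X$ choose $\alpha(z)$ at which the maximum in \eqref{bell} is attained. Given $l\in\bR^{d+1}$ and $\eta\in\bR$, let $L^\eta$ be the operator on $X$ whose coefficients at $z$ are
$$
a_k^{\alpha(z)}(z+\eta l),\qquad b_k^{\alpha(z)}(z+\eta l),\qquad c^{\alpha(z)}(z+\eta l),
$$
and let $f^\eta(z)=f^{\alpha(z)}(z+\eta l)$. These operators are admissible. We write $L$, $f$ for the values at $\eta=0$ and $\dot L_l$, $\dot f_l$ for the derivatives in $\eta$ at $0$. Then $u=Gf$ on $X$. Put
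$$
w_l=G(\dot L_lu+\dot f_l).
$$
Both $\dot L_l$ and $w_l$ are linear in $l$.

\begin{lemma}\label{lem:freeze}
Let $l$ be a unit vector, and suppose that on every mesh
$$
G\big(1+[u]+|\dot L_lw_l|\big)\le\mu .
$$
Then $\Delta_{\eta,l}u\ge-N(\Lambda,K)\mu$ in $\bR^{d+1}$ for all $\eta>0$.
\end{lemma}

\begin{proof}
Let $U^\eta$ be the bounded solution of $L^\eta U^\eta+f^\eta=0$ on $X$. By \eqref{bell} we have $L^\eta[u(\cdot+\eta l)]+f^\eta\le0$, so that $u(\cdot+\eta l)\ge U^\eta$. Furthermore,
$$
U^\eta-u=G\big((L^\eta-L)U^\eta+f^\eta-f\big).
$$
In this proof $O(\cdot)$ refers to the sup norm, with constants that may depend on $h$. The last identity gives first $U^\eta=u+O(\eta)$, then $U^\eta=u+\eta w_l+O(\eta^2)$, and finally
$$
U^\eta=u+\eta w_l+\eta^2G\dot L_lw_l+Gr^\eta+O(\eta^3),
$$
where
$$
r^\eta=(L^\eta-L-\eta\dot L_l)u+f^\eta-f-\eta\dot f_l,\qquad|r^\eta|\le K\eta^2(1+[u]).
$$
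Adding the expansions for $\eta$ and $-\eta$, we obtain $\liminf_{\eta\downarrow0}\Delta_{\eta,l}u\ge-N\mu$ at every point. A continuous function on a line whose lower symmetric second derivative is everywhere nonnegative is convex. Hence $u(z+tl)+N\mu t^2/2$ is convex in $t$.
\end{proof}

Finally, we quote two known facts. Here and below $B_r$ is the open ball of radius $r$ centered at the origin, and $m(E)$ is the sum of a function $m$ over the mesh points in $E$.

\begin{lemma}\label{lem:known}
Let $h=1$ and $\kappa\le a_k=a_{-k}\le K$ on $\bZ^d$. There are $N$ and $r_0$, depending only on $\Lambda,\kappa,K$, such that the following holds for $r\ge r_0$.

(i) If $v\ge0$ in $B_{3r}$ and $a_k\Delta_kv=0$ in $B_{2r}$, then $\max_{B_r}v\le N\min_{B_r}v$.

(ii) Let $m\ge0$ be an adjoint solution, that is, $\sum_xm\,a_k\Delta_k\phi=0$ for all finitely supported $\phi$. Then $m(B_{2r})\le Nm(B_r)$.
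\end{lemma}

Assertion (i) is the Harnack inequality of \cite{KT} and \cite{La}. It is the time-independent case of \cite[Theorem 3]{Mu}. For (ii) see \cite[Theorems 7 and 8]{Mu}. To match the setting of \cite{Mu}, note that for a small constant $\tau$ the operator $1+\tau a_k\Delta_k$ is the transition operator of a walk with symmetric steps in $\Lambda\cup\{0\}$, whose probabilities are bounded away from zero.

\section{Proof of Theorem \protect\ref{thm:span}}\label{sec:span}

In this section $N$ and the constants in $O(\cdot)$ depend only on $\Lambda,\kappa,K,M$. We work on one mesh, with the notation introduced before Lemma \ref{lem:freeze}. By Lemma \ref{lem:tools} (ii), $[u]\le N$. Since $a_k^\alpha\ge0$ has a Lipschitz gradient, $|Da^\alpha_k|^2\le2Ka^\alpha_k$. Therefore
\begin{equation}\label{dotL}
|\dot L_lv|\le N|l|\Big(\sum_k\sqrt{a_k}\,|\Delta_kv|+\sum_k|\delta_kv|+|v|\Big).
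\end{equation}

\begin{lemma}\label{lem:loss}
If $v$ is bounded, $|l|=1$, and $G|Lv|\le\mu$ on $X$, then $G|\dot L_lv|\le N\mu/h$.
\end{lemma}

\begin{proof}
We have $|v|=|GLv|\le\mu$, and so $|\delta_kv|\le2\mu/h$. Lemma \ref{lem:tools} (i) gives $G(a_k(\delta_kv)^2)\le2\mu^2$. It remains to use \eqref{dotL}, the first identity in \eqref{ids}, and the Cauchy--Schwarz inequality.
\end{proof}

Since $|Lw_l|\le N$, Lemmas \ref{lem:loss} and \ref{lem:freeze} give \eqref{span2}. To get \eqref{span1} we show that $w_{e_i}$ is close enough to $\delta_iu$ to compensate for the factor $1/h$. Set
$$
S=\sum_{k,i,j}\sqrt{a_k}\,|\delta_k\delta_i\delta_ju| .
$$

\begin{lemma}\label{lem:third}
We have $GS\le N$ and $G|L(\delta_iu-w_{e_i})|\le Nh$ for $i=1,\dots,d$.
\end{lemma}

\begin{proof}
Let $\Lambda'=\Lambda\cup(\Lambda+\Lambda)$. For $p=\ell_i+\ell_j$ we have
\begin{equation}\label{add}
\delta_{h,p}=\delta_i+\delta_j+h\delta_i\delta_j ,
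\end{equation}
and hence, for each $k$,
$$
\Delta_k\delta_{h,p}=-\delta_k\delta_{-k}(\delta_i+\delta_j)+(\delta_k+\delta_{-k})\delta_i\delta_j .
$$
Also $\delta_{h,p}u=\delta_iu+\delta_ju(\cdot+h\ell_i)$, so $|\delta_{h,p}u|+|\delta_k\delta_{h,p}u|\le N$. By \eqref{dotL},
\begin{equation}\label{dotLp}
|\dot L_l\delta_{h,p}u|\le N|l|(1+S),\qquad p\in\Lambda' .
\end{equation}

For $p\in\Lambda'$ and $z\in X$ put
$$
\rho_p(z)=-\big(L^\alpha_hu+f^\alpha\big)(z+hp)\big|_{\alpha=\alpha(z)}\ge0 .
$$
Expand the data about $z$, write $u(\cdot+hp)=u+h\delta_{h,p}u$, and use $Lu+f=0$ and \eqref{dotLp}. Since $\dot L_pu+\dot f_p=-Lw_p$, the result is
\begin{equation}\label{slack}
L(\delta_{h,p}u-w_p)=-\rho_p/h+O(h)(1+S).
\end{equation}
If $p,q,r\in\Lambda'$ and $p+q+r=0$, then $w_p+w_q+w_r=0$. Thus the function
$$
v_{p,q,r}=h^{-1}(\delta_{h,p}+\delta_{h,q}+\delta_{h,r})u
$$
satisfies
\begin{equation}\label{triple}
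Lv_{p,q,r}=-h^{-2}(\rho_p+\rho_q+\rho_r)+O(1+S).
\end{equation}

We use only the triples $(p,-p,0)$ with $p\in\Lambda'$ and the triples $(\ell_i,\ell_j,-\ell_i-\ell_j)$. We have $|v_{p,-p,0}|=|\delta_{h,p}\delta_{h,-p}u|\le4M$, and by \eqref{add}
\begin{equation}\label{mixed}
\delta_i\delta_ju=v_{p,-p,0}-v_{\ell_i,\ell_j,-p}\quad\text{for}\quad p=\ell_i+\ell_j .
\end{equation}
So each of these functions $v$ satisfies $0\le5M-v\le10M$, and $L(5M-v)\ge-N(1+S)$ by \eqref{triple}. Lemma \ref{lem:tools} (i), applied to $5M-v$, gives $G(a_k(\delta_kv)^2)\le NG(1+S)$. Together with \eqref{mixed} this yields
$$
\kappa(GS)^2\le G(S^2)\le N(1+GS),
$$
whence $GS\le N$.

Now apply $G$ to \eqref{triple} for the triple $(e_i,-e_i,0)$ to find that $G\rho_{e_i}\le Nh^2$. The second assertion then follows from \eqref{slack}.
\end{proof}

For unit $l$, Lemmas \ref{lem:loss} and \ref{lem:third} and estimate \eqref{dotLp} give
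$$
G|\dot L_lw_{e_i}|\le G|\dot L_l(w_{e_i}-\delta_iu)|+G|\dot L_l\delta_iu|\le N .
$$
If $l\in\bR^d$, then $w_l=\sum_il^iw_{e_i}$, and \eqref{span1} follows from Lemma \ref{lem:freeze}. \qed

\section{Proof of Theorem \protect\ref{thm:bern}}\label{sec:bern}

By scaling we take $h=1$. In this section $L=a_k\Delta_k$, and constants $N$ depend only on $\Lambda,\kappa,K$. We extend functions on $\bZ^2$ to $\bR^2$ bilinearly on each unit square. This extension reproduces affine functions.

For a symmetric $2\times2$ matrix $H$ let $\cP(H)$ be the maximum of $\sum_ks_k\langle H\ell_k,\ell_k\rangle$ over $s_k\in[\kappa,K]$. Suppose that $\cP(H)\ge0$ and $\operatorname{tr}H\le0$. Since $\Lambda$ contains $e_1$ and $e_2$, the eigenvalues of $H$ then satisfy $\mu_1\le0\le\mu_2\le|\mu_1|\le N\mu_2$. Hence there is $N_1=N_1(\Lambda,\kappa,K)\ge2$ such that, with $|H|$ the Euclidean norm,
\begin{equation}\label{saddle}
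\cP(H)\ge0,\quad\operatorname{tr}H\le0\quad\Longrightarrow\quad|H|^2\le-N_1\det H .
\end{equation}
Denote by $\mathcal V$ the set of $V\in W^2_2(B_4)$ such that $|V|\le1$ and
$$
|D^2V|^2\le-N_1\det D^2V\quad\text{a.e. in }B_4 .
$$
The following lemma uses sup-convolutions and the penalization of obstacle problems in the standard way (see \cite{CC} and \cite{KS}).

\begin{lemma}\label{lem:approx}
For every $\varepsilon>0$ there is $R_0=R_0(\varepsilon,\Lambda,\kappa,K)\ge\max_k|\ell_k|$ with the following property. If $R\ge R_0$, $|v|\le1$ in $B_{8R}\cap\bZ^2$, and $|Lv|\le R^{-3}$ in $B_{7R}\cap\bZ^2$, then there is $V\in\mathcal V$ with $|v(Rx)-V(x)|\le\varepsilon$ in $B_4$.
\end{lemma}

\begin{proof}
Otherwise there are $R_n\to\infty$, operators $L_n$, and functions $v_n$ for which no such $V$ exists. Let $L_n\bar v_n=0$ in $B_{7R_n}$ and $\bar v_n=v_n$ elsewhere. Comparison with a multiple of $64R_n^2-|x|^2$ shows that $|\bar v_n-v_n|\le N/R_n$. By Lemma \ref{lem:known} (i) and the usual iteration, for some $\beta>0$ the oscillation of $\bar v_n$ on balls of radius $r\in[r_0,R_n/10]$ with centers in $B_{13R_n/2}$ is at most $N(r/R_n)^\beta$. Hence a subsequence of $v_n(R_n\,\cdot)$ converges uniformly on $\bar B_6$ to a continuous function $U$ with $|U|\le1$.

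Second differences are exact on quadratic polynomials. Passing to the limit at maximum points, we see that $U$ has the following property in $B_6$:

\smallskip
(P) if $q$ is a quadratic polynomial and $U-q$ has a local maximum, then $\cP(D^2q)\ge0$.
\smallskip

\noindent The same is true of $-U$. For $x\in\bar B_5$ and $b>0$ put
\begin{align*}
\psi_-(x)&=\max_{x'\in\bar B_6}\big[U(x')-b|x-x'|^2\big]-\varepsilon/2,\\
\psi_+(x)&=\min_{x'\in\bar B_6}\big[U(x')+b|x-x'|^2\big]+\varepsilon/2 .
\end{align*}
Fix $b$ so large that the extrema are attained in the open ball $B_6$ and
$$
U-\varepsilon/2\le\psi_-<U<\psi_+\le U+\varepsilon/2 .
$$
The functions $\psi_\pm$ are Lipschitz. If $\psi_--q$ has a local maximum at $x\in B_5$ and $x'$ is a corresponding extremal point, then $U(\cdot+x'-x)-q$ has a local maximum at $x$. Thus $\psi_-$ has property (P) in $B_5$, and so does $-\psi_+$.

Let $V_j\in C^2(B_5)\cap C(\bar B_5)$ solve
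$$
\operatorname{tr}D^2V_j=j(V_j-\psi_+)^+-j(\psi_--V_j)^+,\qquad V_j=U\quad\text{on }\partial B_5 .
$$
A solution with $|V_j|\le1$ exists because the constants $-1$ and $1$ are a subsolution and a supersolution. A positive maximum of $\psi_--V_j$ is attained in $B_5$, and at such a point $D^2V_j\ge-2bI$. It follows that $j(\psi_--V_j)\le4b$ everywhere. Similarly $j(V_j-\psi_+)\le4b$, and so $|\operatorname{tr}D^2V_j|\le4b$. A subsequence of $V_j$ therefore converges, uniformly in $B_4$ and weakly in $W^2_3(B_4)$, to a function $V$ with $\psi_-\le V\le\psi_+$. Moreover, almost everywhere
$$
\operatorname{tr}D^2V\le0\ \text{ on }\{V<\psi_+\},\qquad\operatorname{tr}D^2V\ge0\ \text{ on }\{V>\psi_-\}.
$$

Since $V\in W^2_3$, it has a second-order Taylor expansion at almost every point. At such a point of $\{V=\psi_-\}$, property (P) gives $\cP(D^2V)\ge0$, so \eqref{saddle} applies to $D^2V$ almost everywhere on this set. On $\{V=\psi_+\}$ it applies to $-D^2V$. Elsewhere $\operatorname{tr}D^2V=0$, and then $|D^2V|^2=-2\det D^2V$. Thus $V\in\mathcal V$ and $|V-U|\le\varepsilon/2$, which contradicts the choice of $v_n$ for large $n$.
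\end{proof}

Fix a nonnegative $\zeta\in C_0^\infty(B_2)$ such that $\zeta>0$ on $\bar B_1$ and $\sum_{p\in\bZ^2}\zeta(\cdot-p)=1$. For $\rho\in(0,1)$ let $V^{(\rho)}$ be the standard mollification of $V$ at scale $\rho$. Define
$$
J_\rho(V)=-\int\zeta\det D^2V^{(\rho)}\,dx,\qquad E_r(V)=\min_{g\text{ affine}}\ \sup_{B_r}|V-g| .
$$

\begin{lemma}\label{lem:det}
There is $\nu=\nu(\Lambda,\kappa,K)>0$ such that $J_\rho(V)\ge2\nu E_1^2(V)-N\rho$ for all $V\in\mathcal V$.
\end{lemma}

\begin{proof}
For $\phi\in C_0^\infty$ and $V\in W^2_2$, with subscripts denoting derivatives,
\begin{equation}\label{null}
2\int\phi\det D^2V\,dx=\int\big(2\phi_{12}V_1V_2-\phi_{11}V_2^2-\phi_{22}V_1^2\big)\,dx .
\end{equation}
Take $\phi=\chi^4$, where $\chi\in C_0^\infty(B_4)$ equals $1$ on $B_3$. Integrating by parts once more and using $|V|\le1$, we get
$$
\int\chi^4|D^2V|^2dx\le N\int\chi^2|DV|^2dx\le N+N\Big(\int\chi^4|D^2V|^2dx\Big)^{1/2}.
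$$
Hence $\|V\|_{W^2_2(B_3)}\le N$, and so $\|DV^{(\rho)}-DV\|_{L_2(B_2)}\le N\rho$. Now \eqref{null} with $\phi=\zeta$ shows that
$$
J_\rho(V)+N\rho\ge-\int\zeta\det D^2V\,dx\ge N^{-1}\int_{B_1}|D^2V|^2dx .
$$
In the plane the last integral dominates a multiple of $E_1^2(V)$, by the Poincar\'e and Sobolev inequalities.
\end{proof}

\begin{lemma}\label{lem:local}
For every $\gamma>0$ there are $\rho\in(0,1)$, an integer $R\ge\max_k|\ell_k|$, and $N^*$, depending only on $\gamma,\Lambda,\kappa,K$, such that for any $v$ on $\bZ^2$ and $W(x)=v(Rx)$
\begin{equation}\label{local}
J_\rho(W)\ge\nu E_1^2(W)-\gamma E_8^2(W)-N^*\max_{B_{7R}\cap\bZ^2}|Lv|^2 .
\end{equation}
\end{lemma}

\begin{proof}
All terms are homogeneous of degree two and do not change when an affine function is added to $v$. The case $E_8(W)=0$ is trivial, so we may assume that $E_8(W)=\sup_{B_8}|W|=1$.

Let $\varepsilon\in(0,1)$ and $R\ge R_0(\varepsilon)$. If $|Lv|\le R^{-3}$ in $B_{7R}$, take $V$ from Lemma \ref{lem:approx}. Then
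$$
|J_\rho(W)-J_\rho(V)|\le N\rho^{-4}\varepsilon,\qquad E_1^2(W)\le2E_1^2(V)+2\varepsilon^2,
$$
so that $J_\rho(W)\ge\nu E_1^2(W)-N\rho-N\rho^{-4}\varepsilon$. We obtain \eqref{local} by choosing $\rho$, $\varepsilon$, and $R$, in this order. If $\max_{B_{7R}}|Lv|>R^{-3}$, then \eqref{local} holds for large $N^*$, since $|J_\rho(W)|\le N\rho^{-4}$ and $E_1(W)\le1$.
\end{proof}

{\bf Proof of Theorem \ref{thm:bern}}. Apply \eqref{local} to $W_p=W(\cdot+p)$, $p\in\bZ^2$, with correspondingly shifted coefficients, and add the results. The left-hand sides add up to $-\int\det D^2W^{(\rho)}dx$, which is zero because $W$ has compact support. Therefore
\begin{equation}\label{summed}
\nu\sum_pE_1^2(W_p)\le\gamma\sum_pE_8^2(W_p)+NN^*\sum_x|Lv|^2 .
\end{equation}
Unit balls centered at neighboring integer points have a ball of radius $1/2$ in common. Comparing the best affine approximations along chains of such balls, we see that $E_8(W)$ is at most an absolute constant times $\sum_{|p|\le9}E_1(W_p)$. Thus
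$$
\sum_pE_8^2(W_p)\le N_2\sum_pE_1^2(W_p)
$$
with an absolute constant $N_2$. Take $\gamma=\nu/(2N_2)$. This fixes $R$ and $N^*$, and \eqref{summed} gives $\sum_pE_8^2(W_p)\le N\sum_x|Lv|^2$.

Finally, every $x\in\bZ^2$ lies in some ball $Rp+B_R$, and then $|\delta_i\delta_jv(x)|\le4E_8(W_p)$. Each such ball contains at most $NR^2$ integer points, and the theorem follows. \qed

\section{Proof of Theorems \protect\ref{thm:low} and \protect\ref{thm:stab} (i)}\label{sec:low}

If $d=1$, we add a second space variable, on which the data do not depend, and add the vectors $\pm e_2$ with coefficient $1$ to the stencil. By uniqueness the solutions do not change. So let $d=2$. For functions on a mesh $X$ introduce the shift-invariant norm
$$
\|v\|=\sup_{x'\in X}\Big(h^2\sum_{x\in X,\,|x-x'|\le2}v^2(x)\Big)^{1/2}\le N\sup|v| .
$$

\begin{lemma}\label{lem:res}
If $L$ is admissible and $a_k\ge\kappa$, then for bounded $v$
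$$
\sup|v|+\|[v]\|\le N(\Lambda,\kappa,K)\|Lv\| .
$$
\end{lemma}

\begin{proof}
The first part is the discrete Aleksandrov argument (cf.\ \cite{KT}). Suppose that $s=\sup v>0$ and let $\mu\in(0,1/4]$. After a shift we may assume that $X=h\bZ^2$ and $v(0)\ge(1-\mu)s$. For $p\in\bR^2$ with $|p|\le\mu s$, the function
$$
v_p(x)=v(x)-\mu s|x|^2-\langle p,x\rangle
$$
attains its maximum over $X$ at a point $x$. From $v_p(x)\ge v_p(0)$ we get $|x|\le2$ and $v(x)\ge s/2$. At this point $\delta_kv_p\le0$ for all $k$, and \eqref{mono} gives
$$
Lv\le\kappa(\Delta_1v_p+\Delta_2v_p)+N\mu s-\kappa s/2 .
$$
Fix $\mu$ so that $N\mu\le\kappa/2$. Since $\Delta_iv_0=\Delta_iv_p\le0$ at $x$, we obtain $|\Delta_iv_0(x)|\le|Lv(x)|/\kappa$ for $i=1,2$. The vectors $p$ that lead to a given $x$ satisfy $\delta_iv_0(x)\le p^i\le-\delta_{-i}v_0(x)$, so they lie in a rectangle with sides $h|\Delta_iv_0(x)|$. Comparing areas, we find that $\pi\mu^2s^2\le\kappa^{-2}\|Lv\|^2$. The same applies to $-v$, and so $\sup|v|\le N\|Lv\|$.

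Now apply Theorem \ref{thm:bern} to $\chi v$, where $\chi$ is any translate of a fixed smooth cutoff function equal to $1$ on a sufficiently large ball. Since
$$
\Delta_k(\chi v)=\chi\Delta_kv+v\Delta_k\chi+(\delta_k\chi)\delta_kv+(\delta_{-k}\chi)\delta_{-k}v
$$
for each $k$, we get
$$
\sum_{i,j}\|\delta_i\delta_jv\|\le N\Big(\|Lv\|+\sum_k\|\delta_kv\|+\|v\|\Big).
$$
The first-order differences are absorbed with the help of Lemma \ref{lem:tools} (ii).
\end{proof}

In the setting of Theorem \ref{thm:low} the lemma says that
$$
\sup|Gg|+\|[Gg]\|\le N\|g\|
$$
for bounded $g$. Taking $g=f$ gives $\|[u]\|\le N$. Taking next $g=\dot L_lu+\dot f_l$ gives $\|[w_l]\|\le N$. A third application gives $G(1+[u]+|\dot L_lw_l|)\le N$, and Theorem \ref{thm:low} follows from Lemma \ref{lem:freeze}.

For Theorem \ref{thm:stab} (i), let $G=(\lambda-a_k\Delta_k)^{-1}$. We have $\|[\hat u]\|\le N$ and $\hat u-u=G\big((\hat a_k-a_k)\Delta_k\hat u\big)$, so the assertion follows from the same estimate. \qed

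\section{Proof of Theorem \protect\ref{thm:stab} (ii)}\label{sec:lam}

We use functions of $x^1,x^2,x^3$ only. Replacing $\Lambda$ by its projection, we may therefore assume that $d=3$. In this section $k$ runs through $1,\dots,d_1$. Halving the resulting coefficients returns us to the earlier convention.

All cubes are closed and have edges parallel to the axes. For a cube $Q=\bar x+r[0,1]^3$ and $I\subset[0,1]$, let $Q_I$ be the set of $x\in Q$ such that $(x^i-\bar x^i)/r\in I$ for at least one $i$. Call $I$ \emph{$\tau$-thin} if it is a finite union of closed intervals of total length at most $\tau$.

\begin{lemma}\label{lem:thin}
For $\kappa_0\in(0,1)$ there is $\tau=\tau(\Lambda,\kappa_0)>0$ with the following property. For every $\tau$-thin $I$ there is $h_I>0$ such that
$$
m(Q_I)\le\kappa_0\,m(Q)
$$
whenever $\kappa_0\le a_k\le1$, $m\ge0$ is an adjoint solution for $a_k\Delta_k$ on $h\bZ^3$, and the side $r$ of $Q$ satisfies $h/r\le h_I$.
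\end{lemma}

\begin{proof}
By shifting and scaling let $Q=[0,1]^3$. Take a smooth convex function $g$ on $\bR$ with $g''\ge1$ on $I$, $\int g''\le2\tau$, and $g(0)=g'(0)=0$. Then $|g|+|g'|\le6\tau$ on $[-1,2]$. Let $\chi\in C_0^\infty((-1,2)^3)$ be a fixed nonnegative function equal to $1$ on $Q$, and put $\phi(x)=\chi(x)g(x^i)$. If $h$ is small, depending on $g$, then $a_k\Delta_k\phi$ vanishes outside $[-1,2]^3$, and by Taylor's formula
$$
a_k\Delta_k\phi\ge\kappa_0\chi g''(x^i)-N(\Lambda)\tau .
$$
Sum this against $m$ and use Lemma \ref{lem:known} (ii). The result is
$$
\kappa_0\,m(Q\cap\{x^i\in I\})\le N\tau\,m([-1,2]^3)\le N(\Lambda,\kappa_0)\,\tau\,m(Q).
$$
It remains to add these inequalities for $i=1,2,3$ and to choose $\tau$.
\end{proof}

We identify $H\in\bR^3$ with the diagonal matrix having the entries $H_1,H_2,H_3$. The next lemma is the usual lamination step.

\begin{lemma}\label{lem:lam}
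Let $H',H''\in\bR^3$ differ only in the $i$th coordinate, let $H$ lie strictly between them, and let $\tau>0$. Then there are $\omega\in C_0^\infty((0,1)^3)$, a $\tau$-thin set $I$, and finitely many disjoint cubes in $(0,1)^3$ with sides at most $1/10$, such that

(a) in a neighborhood of each of these cubes $H+D^2\omega$ is identically equal to $H'$ or to $H''$;

(b) everywhere $H+D^2\omega$ is within distance $1/10$ of the segment $[H',H'']$;

(c) the cubes cover $Q\setminus Q_I$, where $Q=[0,1]^3$.
\end{lemma}

\begin{proof}
Take a $1$-periodic step function with mean zero and values $H'_i-H_i$, $H''_i-H_i$. Mollify it slightly and write the result as $g''$ with $g$ periodic. Let $\chi\in C_0^\infty((0,1)^3)$ satisfy $0\le\chi\le1$ and equal $1$ outside a thin boundary layer. For $\omega(x)=n^{-2}\chi(x)g(nx^i)$ we have
$$
D^2\omega=\chi\,g''(nx^i)\,e_i\otimes e_i+O(1/n),
$$
which gives (b) for large $n$. Fix such an $n$ and divide $Q$ into very small equal cubes. Keep those on which $\chi=1$ and $g''(nx^i)$ is identically equal to one of its two extreme values, and shrink them slightly about their centers. Then (a) holds. An uncovered point has a coordinate near $0$ or $1$, or near a transition interval of $g''(n\,\cdot)$, or in one of the gaps made by shrinking. The total length of these intervals can be made less than $\tau$.
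\end{proof}

Write $H\sim H'$ if $H'$ is obtained from $H$ or $-H$ by permuting the coordinates, and put
$$
\sA=(1,10,-10),\qquad\sB=(10,1,-1),\qquad\sC=(10,12,-1).
$$
We use Lemma \ref{lem:lam} for the two splittings
\begin{align}
\sA\ &\longrightarrow\ (100,10,-10)=10\,\sB\quad\text{and}\quad(-100,10,-10)\sim10\,\sB,\label{splitA}\\
\sB\ &\longrightarrow\ (10,-10,-1)\sim\sA\quad\text{and}\quad\sC.\label{splitB}
\end{align}
In each of them the two coordinates that do not move have opposite signs. This is where three dimensions are needed. One round of the two splittings multiplies the Hessian by $10$ on the part of space where the construction continues. We will show that, up to an error term, this part keeps at least $1/9$ of the invariant measure.

The constants are chosen in the following order. Put $\nu=10^{-3}$. First we take $\kappa_0\in(0,\nu/2]$ small, as required in Steps 2 and 3. The constants denoted there by $N_0$ or hidden in $O(\cdot)$ depend only on $\Lambda$ and not on $\kappa_0$. Next we take $\tau$ from Lemma \ref{lem:thin}. Then we fix the objects given by Lemma \ref{lem:lam} for \eqref{splitA} and \eqref{splitB}. Constants $N$ may depend on these choices, and so ultimately depend only on $\Lambda$.

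\smallskip
{\em Step 1. The function $w$.} Let $w_0=\frac12\sum_i\sA_i(x^i)^2$. The cubes of generation $0$ are the integer translates of $[0,1]^3$. Suppose that $w_j$ and the cubes of generation $j$ have been defined. Suppose also that near each such cube $Q$ the Hessian of $w_j$ is a constant $H(Q)$, where
$$
H(Q)\sim10^s\sA\ \text{ if }j=2s,\qquad H(Q)\sim10^{s+1}\sB\ \text{ if }j=2s+1 .
$$
To obtain $w_{j+1}$, add in each $Q=\bar x+r[0,1]^3$ the function $\pm\sigma r^2\omega((x-\bar x)/r)$. Here $\sigma$ is the above power of $10$, the function $\omega$ corresponds to \eqref{splitA} or \eqref{splitB}, and the sign and the order of the variables match $H(Q)$. The images of the cubes from Lemma \ref{lem:lam} are the \emph{children} of $Q$. A child on which the Hessian is equivalent to a multiple of $\sC$ is called \emph{terminal} and is not modified again. The other children form generation $j+1$. We perform the same construction in all unit cubes.

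Fix $n\ge1$ and put $w=w_{2n}$. This function has the following properties.

(1) The function $w-w_0$ is smooth and periodic, and $|w-w_0|\le N$. Indeed, in generation $j$ we have $r\le10^{-j}$ and $\sigma\le10^j$.

(2) For each $x$ there is $\sigma\ge1$ such that $\sigma^{-1}D^2w(x)$ is within distance $1/10$ of a diagonal matrix having one entry $\ge1$, one entry $\le-1$, and all entries in $[-100,100]$.

(3) For each cube $Q$ of the construction, terminal or not, in the $N^{-n}$-neighborhood of $Q$ we have $w=q_Q+\omega_Q$. Here $q_Q$ is a quadratic polynomial with Hessian $H(Q)$, and $\omega_Q$ is supported in $Q$ at distance at least $N^{-n}$ from $\partial Q$. For terminal cubes and cubes of generation $2n$ we have $\omega_Q=0$.

(4) All cubes have sides at least $N^{-n}$, and $|D^3w|\le N^n$.

Consequently there is $N_3=N_3(\Lambda)>1$ such that the following holds for $h\le N_3^{-n}$. The length $h\max_k|\ell_k|$ is less than the margins in (3), Lemma \ref{lem:thin} applies to all our cubes with both sets $I$, and
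$$
|\Delta_kw-\langle D^2w\,\ell_k,\ell_k\rangle|\le1/10 .
$$
Given a small $h$ with integer $1/h$, let $n$ be the largest integer such that $h\le N_3^{-n}$, and put
$$
\varepsilon=(9/10)^n .
$$
Fix $\theta>0$ with $\theta\ln N_3<\ln(10/9)$. For small $h$ we then have $\varepsilon\le h^\theta\le\kappa_0$.

\smallskip
{\em Step 2. The coefficients.} Set $a_k=\kappa_0$ for $k\ge4$. At each point of $h\bZ^3$ we choose $a_1,a_2,a_3$ so that
\begin{equation}\label{coef}
a_1,a_2,a_3\ge\nu,\qquad a_1+a_2+a_3=1,\qquad a_k\Delta_kw=0 .
\end{equation}
This is possible. By (2), one of the numbers $\sigma^{-1}\Delta_iw$, $i\le3$, is at least $4/5$, one is at most $-4/5$, and all lie in $[-101,101]$. Hence, on the triangle defined by the first two conditions in \eqref{coef}, the function $\sigma^{-1}\sum_{i\le3}a_i\Delta_iw$ takes all values in $[-1/2,1/2]$. The terms with $k\ge4$ contribute at most $N_0\kappa_0\le1/2$ in absolute value.

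On terminal cubes we make a specific choice. Number the coordinates so that $H(Q)$ is proportional to $\sC$, and take $a_1=\nu$. Then \eqref{coef} gives $13a_2=1-11\nu+O(\kappa_0)$. For small $\kappa_0$ this choice satisfies the inequalities in \eqref{coef}, and $a_2\ge1/14+\kappa_0$.

We make all the choices periodically and define
$$
\hat a_i=a_i+\varepsilon\sign\Delta_iw\quad(i\le3),\qquad\hat a_k=a_k\quad(k\ge4).
$$
Then $\kappa_0\le\hat a_k\le1$, and the sum of any two of $\hat a_1,\hat a_2,\hat a_3$ is at most $1$. On terminal cubes, with the above numbering, $\hat a_2\ge1/14$. For $L=a_k\Delta_k$ and $\hat L=\hat a_k\Delta_k$ we have
$$
Lw=0,\qquad\hat Lw=\varepsilon\Phi,\qquad\Phi:=|\Delta_1w|+|\Delta_2w|+|\Delta_3w| .
$$

\smallskip
{\em Step 3. The invariant measure.} The operator $\hat L$ generates a Markov chain on the finite torus $h\bZ^3/\bZ^3$. Let $m$ be its invariant probability distribution, extended periodically. Periodizing test functions shows that $m$ is an adjoint solution for $\hat L$. For a set $E$ put
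$$
P_i(E)=\sum_Em\hat a_i\quad(i\le3),\qquad D(E)=\varepsilon\sum_Em\Phi ,
$$
and let $D_0=D([0,1]^3)$. We claim that
\begin{equation}\label{claim}
D_0\ge1/N .
\end{equation}

Let $Q$ be any cube of the construction. By (3), $\hat L\omega_Q$ vanishes outside $Q$, so its sum against $m$ over $Q$ is zero. Hence $\sum_Qm\hat Lq_Q=D(Q)$, and therefore
\begin{equation}\label{flux}
\Big|\sum_{i\le3}P_i(Q)H_i(Q)\Big|\le D(Q)+N_0\kappa_0|H(Q)|\,m(Q).
\end{equation}
If $Q$ has children, then by Lemmas \ref{lem:thin} and \ref{lem:lam} (c) they carry all but at most $\kappa_0m(Q)$ of its mass.

Let $Q$ belong to generation $2s+1<2n$. Number the coordinates so that $H(Q)=\pm10^{s+1}\sB$. Let $E'$ be the union of the nonterminal children of $Q$, and $E''$ the union of the terminal ones. Write $P'_i=P_i(E')$, $P''_i=P_i(E'')$, and
$$
\cE=\kappa_0m(Q)+10^{-s-1}D(Q).
$$
Applying \eqref{flux} to the children and to $Q$ itself, we obtain
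\begin{align*}
10P_1'-10P_2'-P_3'&=O(\cE),\\
10P_1''+12P_2''-P_3''&=O(\cE),\\
10(P_1'+P_1'')+(P_2'+P_2'')-(P_3'+P_3'')&=O(\cE).
\end{align*}
Subtracting the first two relations from the third gives $P_2''=P_2'+O(\cE)$. The first relation gives $P_2'\le P_1'+N_0\cE$, so that
$$
2P_2'\le P_1'+P_2'+N_0\cE\le m(E')+N_0\cE .
$$
Since $\hat a_2\ge1/14$ on $E''$, it follows that
$$
m(E'')\le14P_2''\le7m(E')+N_0\cE,\qquad m(Q)\le8m(E')+N_0\cE .
$$

Let $m_0=m([0,1]^3)\ge1$, and for $j\ge1$ let $m_j$ be the total mass of the cubes of generation $j$ lying in $[0,1]^3$. These cubes are disjoint, so for $s<n$
$$
(1-\kappa_0)m_{2s}\le m_{2s+1},\qquad(1-N_0\kappa_0)m_{2s+1}\le8m_{2s+2}+N_010^{-s-1}D_0 .
$$
Our last requirement on $\kappa_0$ is $(1-\kappa_0)(1-N_0\kappa_0)\ge8/9$. Then $m_{2s}\le9m_{2s+2}+N10^{-s}D_0$, and by iteration
$$
1\le9^nm_{2n}+ND_0\sum_{s\ge0}(9/10)^s .
$$
On the cubes of generation $2n$ we have $\Phi\ge10^n$. Hence $9^nm_{2n}\le(9/10)^nD_0/\varepsilon=D_0$, and \eqref{claim} follows.

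\smallskip
{\em Step 4. Conclusion.} Put $u=w-w_0$ and $f=\lambda u-Lu=\lambda u+Lw_0$. These functions are periodic, and $|f|\le N\lambda$ by (1). Let $\hat u$ be the bounded, and hence periodic, solution of the second equation in \eqref{lin}. Then
$$
(\lambda-\hat L)(\hat u-u)=(\hat L-L)u\ge\varepsilon\Phi-21\varepsilon .
$$
Sum this against $m$ over one period. The cube $[0,1]^3$ contains at most eight copies of each point of the torus, so
$$
\lambda\max(\hat u-u)\ge D_0/8-21\varepsilon\ge1/N
$$
for small $h$. Dividing $f$, $u$, and $\hat u$ by $N\lambda$ completes the proof. \qed

\section{Proof of Theorem \protect\ref{thm:high}}\label{sec:high}

Take $\kappa,\theta,\gamma$ and, for a small $h$ with integer $1/h$, the functions $a_k,\hat a_k,f$ from Theorem \ref{thm:stab} (ii). For $t\in[0,1]$ let $a^t_k=a_k+t(\hat a_k-a_k)$ and $G^t=(\lambda-a^t_k\Delta_k)^{-1}$. Then
$$
\frac{d}{dt}G^tf=G^t\big((\hat a_k-a_k)\Delta_kG^tf\big).
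$$
By the mean value theorem this derivative is at least $\gamma$ for some $t$ at some point $x_h\in h\bZ^d\cap[0,1]^d$. For this $t$ put
$$
\bar a_k=a_k^t,\qquad\bar G=G^t,\qquad\bar\beta_k=h^{-\theta}(a_k-\hat a_k).
$$
Then $|\bar\beta_k|\le1$ and
\begin{equation}\label{deriv}
\bar G\big(\bar\beta_k\Delta_k\bar Gf\big)(x_h)\le-\gamma h^{-\theta}.
\end{equation}

We now build one Bellman equation for which these coefficients come from an optimal control on each of a sequence of meshes. Let $A$ be the compact set of all $\alpha=(\xi,\beta,\varphi)$ with
$$
\xi_k=\xi_{-k}\in[\kappa,1],\qquad\beta_k=\beta_{-k}\in[-1,1],\qquad\varphi\in[-1,1].
$$
For $x\in h\bZ^d$ put $\alpha_h(x)=(\bar a(x),\bar\beta(x),f(x))\in A$. The function
$$
\phi(y)=(\kappa/2)e^{-1/y^2}\sin(\pi/y),\qquad\phi(0)=0,
$$
has bounded derivatives of all orders and simple zeros at $y_n=1/n$. Choose $h_n\to0$ among the above values of $h$ so that
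\begin{equation}\label{hn}
\sup|\phi''|-2\gamma\,\phi'(y_n)^2h_n^{-\theta}\le-h_n^{-\theta/2}.
\end{equation}
Take nonnegative $\chi_n\in C_0^\infty(\bR)$ with disjoint supports such that $\chi_n=1$ near $y_n$, and a nonnegative $\zeta\in C_0^\infty(B_{1/2})$ with $\zeta(0)=1$. Define $b^\alpha_k=0$, $c^\alpha=\lambda$, and
\begin{align*}
a^\alpha_k(y)&=\xi_k+\beta_k\phi(y),\\
f^\alpha(x,y)&=\varphi\,\phi(y)-\sum_{n\ge1}\varepsilon_n\chi_n(y)\sum_{x'\in h_n\bZ^d}\zeta\Big(\frac{x-x'}{h_n}\Big)\,|\alpha-\alpha_{h_n}(x')| .
\end{align*}
Here $\varepsilon_n>0$ is so small that the $n$th term of the series has $C^{n+2}(\bR^{d+1})$-norm at most $2^{-n}$ for all $\alpha$. Then Assumption \ref{as} and assertion (i) hold with $\kappa/2$ in place of $\kappa$.

Fix $n$ and let $h=h_n$. For $y$ near $y_n$ and $s=\phi(y)$, equation \eqref{bell} on $h\bZ^d\times\{y\}$ reads
\begin{equation}\label{ex}
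\max_{\alpha\in A}\big[(\xi_k+s\beta_k)\Delta_ku-\lambda u+s\varphi-\varepsilon_n|\alpha-\alpha_h(x)|\big]=0 .
\end{equation}
Let $U_s$ be the bounded solution of $(\bar a_k+s\bar\beta_k)\Delta_kU_s-\lambda U_s+sf=0$. For small $s$ it is given by a convergent power series
$$
U_s=s\,\bar Gf+s^2\,\bar G\big(\bar\beta_k\Delta_k\bar Gf\big)+\dots
$$
Since $h$ is fixed, the Lipschitz constant of
$$
\alpha\mapsto(\xi_k+s\beta_k)\Delta_kU_s(x)+s\varphi
$$
tends to zero as $s\to0$, uniformly in $x$. Once it is less than $\varepsilon_n$, the maximum in \eqref{ex} with $u=U_s$ is attained at $\alpha_h(x)$ and equals zero. By uniqueness, $u_h(x,y)=U_{\phi(y)}(x)$ for $x\in h\bZ^d$ and $y$ close to $y_n$. Therefore, at $z_n=(x_h,y_n)$,
$$
D_y^2u_h=\phi''(y_n)\,\bar Gf+2\phi'(y_n)^2\,\bar G\big(\bar\beta_k\Delta_k\bar Gf\big)\le-h^{-\theta/2},
$$
where we used $|\bar Gf|\le1$, \eqref{deriv}, and \eqref{hn}. This is assertion (ii) with $\theta/2$ in place of $\theta$. \qed

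\section{Comments on the counterexample}

The equation constructed in Section \ref{sec:high} is well behaved along the mesh: it satisfies the hypothesis of Theorem \ref{thm:span} with $M$ independent of $h$. To see this, take the functions $v_{p,q,r}$, $p+q+r=0$, from Section \ref{sec:span}. The operators $L^\alpha_h$ do not depend on $x$. Hence, evaluating \eqref{bell} at $z+hp$, $z+hq$, $z+hr$ with the control $\alpha(z)$, we get $Lv_{p,q,r}\le N$, and so $v_{p,q,r}\ge-N$. In particular $\Delta_ku_h\ge-N$, and the equation together with $a_k^\alpha\ge\kappa$ gives $|\Delta_ku_h|\le N$. Finally, the identities
$$
\delta_i\delta_ju_h=v_{\ell_i+\ell_j,-\ell_i,-\ell_j}-\Delta_iu_h-\Delta_ju_h,\qquad
\delta_i\delta_ju_h=-\delta_{-i}\delta_ju_h(\cdot+h\ell_i)
$$
bound the mixed differences from below and from above.

It follows that for $d\ge3$ estimate \eqref{span1} does not extend to all directions, and that the factor $1/h$ in \eqref{span2} cannot be replaced by anything growing more slowly than every power of $1/h$. The exponent $\theta$ given by our construction is small, and we do not know the optimal one. The example uses a continuum of controls, and we do not know whether finitely many suffice.

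\end{document}
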